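\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\par\vspace{2ex}}
\numberwithin{equation}{section}
\def\bZ{\mathbb Z}
\def\bR{\mathbb R}
\def\cB{{\cal B}}
\def\cK{{\cal K}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Saturation of the Gaussian Regularized Shannon Sampling Series on Individual Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian regularized Shannon sampling series recovers a function of bandwidth $0<\delta<\pi$ from $2n$ samples with a uniform error $O(\exp(-\frac{\pi-\delta}{2}n))$ on $(0,1)$. The exponent is known to be optimal in the worst case. We study how much faster the series can converge for a single square-integrable function. Suppose that its bandwidth is exactly $\delta$, and that the variance of the Gaussian is chosen for each $n$ with full knowledge of the function. We prove that the exponent can then be improved by a fixed amount only on a set of $n$ over which $\sum 1/(n\log n)$ converges. This condition is sharp: along any infinite union of dyadic blocks that satisfies it, some such function is recovered faster than exponentially. For the standard variance and a nondecreasing sequence $\omega\ge0$, we prove that some nonzero function gains a further factor $e^{-\omega(n)}$ if and only if $\sum\omega(n)/n^2<\infty$.
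\end{abstract}

\section{Introduction}

A bandlimited function is determined by its samples through the Shannon series, but the partial sums of that series converge slowly. When the function is oversampled, a Gaussian factor in the kernel makes the convergence exponential. This device was introduced by Wei \cite{Wei} and analyzed in \cite{LinZhang,Qian,Schmeisser,Tanaka}. It leads to the {\it truncated Gaussian regularized Shannon sampling series}
\begin{equation}\label{GR}
(S_{n,r}f)(t):=\sum_{j=-n+1}^n f(j)\sinc(t-j)e^{-\frac{(t-j)^2}{2r^2}},\quad t\in(0,1),
\end{equation}
where $n\ge2$, $r>0$ and $\sinc x:=\sin(\pi x)/(\pi x)$. We use the Fourier transform $\hat f(\xi):=\frac1{\sqrt{2\pi}}\int_\bR f(x)e^{-ix\xi}dx$ and the {\it Paley-Wiener space}
$$
\cB_\delta:=\{f\in L^2(\bR)\cap C(\bR):\supp\hat f\subseteq[-\delta,\delta]\},\quad 0<\delta<\pi.
$$
A function $f\in\cB_\delta$ has {\it exact bandwidth} $\delta$ if $\supp\hat f$ contains $\delta$ or $-\delta$. Set
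$$
E_{n,r}(f):=\sup_{t\in(0,1)}|f(t)-(S_{n,r}f)(t)|,\qquad E_n^*(f):=\inf_{r>0}E_{n,r}(f),\qquad r_n:=\sqrt{\frac{n-1}{\pi-\delta}}.
$$

For the standard variance $r_n^2$, it is known \cite{Lin,LinZhang} that
\begin{equation}\label{rate}
E_{n,r_n}(f)\le \frac{C_\delta}{\sqrt n}\,e^{-\frac{\pi-\delta}{2}n}\|f\|_{L^2(\bR)},\quad f\in\cB_\delta.
\end{equation}
By testing (\ref{GR}) on one shifted sinc function, Lin \cite{Lin} obtained a worst case lower bound with the same exponent, for a range of $\delta<\pi/2$ and a range of $r\le r_n$. Chen and Zhang \cite{ChenZhang} proved that this exponent is the best one for the Gaussian method in the worst case. Other regularizers give larger exponents \cite{ChenZhang2,KPT}, and Huang and Zhang \cite{Huang} have shown that the smallest worst case error of any method is of the order $n^{-1/2}\tan^{2n}(\delta/4)$.

A worst case lower bound says that some function is hard to reconstruct. It leaves open whether another function of the same bandwidth is reconstructed much faster, perhaps with a variance adapted to it. The error is a sum of two aliasing terms and two truncation terms. Each of them can be unusually small, and they can cancel one another. The purpose of this paper is to determine how much can be gained in this way. Our first result holds for every function and all variances at once.

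\begin{theorem}\label{Theorem1}
Let $0<\delta<\pi$, let $f\in\cB_\delta$ have exact bandwidth $\delta$, and let $\varepsilon>0$. Then
$$
E_{n,r}(f)\ge e^{-(\frac{\pi-\delta}{2}+\varepsilon)n}\quad\mbox{for all }r>0
$$
and all $n\ge2$ outside a set ${\cal N}={\cal N}(f,\varepsilon)$ with
\begin{equation}\label{thin}
\sum_{n\in{\cal N}}\frac1{n\log n}<\infty.
\end{equation}
\end{theorem}

The series (\ref{thin}) diverges when it is taken over all $n\ge2$. Apply the theorem with $\varepsilon=1/l$, $l\ge1$, and take the union of sufficiently remote tails of the exceptional sets. Together with (\ref{rate}), this gives the following inverse theorem.

\begin{corollary}\label{Corollary}
Let $0<\delta<\pi$ and let $f\in\cB_\delta$ have exact bandwidth $\delta$. Then $E_n^*(f)^{1/n}\to e^{-(\pi-\delta)/2}$ as $n\to\infty$ outside a set satisfying (\ref{thin}), and
$$
\delta=\pi+2\limsup_{n\to\infty}\frac{\log E_n^*(f)}{n}.
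$$
\end{corollary}

Thus no sequence of variances improves the exponent in (\ref{rate}) for even one function of exact bandwidth $\delta$. Kircheis, Potts and Tasche (\cite{KPT}, Conjecture 3.3) conjectured that the variance $n/(\pi-\delta)$ gives the fastest decay of the error, and supported this by experiments on a test function. At the level of the exponent, Corollary \ref{Corollary} confirms this for each such function separately.

For the standard variance we can also decide which subexponential gains are possible. Here the bandwidth need not be exact.

\begin{theorem}\label{Theorem2}
Let $0<\delta<\pi$ and $0\ne f\in\cB_\delta$.
\begin{enumerate}
\item[(i)] If $\omega\ge0$ is nondecreasing and $E_{n,r_n}(f)=O(e^{-\frac{\pi-\delta}2n-\omega(n)})$, then $\sum_n\omega(n)/n^2<\infty$.
\item[(ii)] For each $\varepsilon>0$, there are only finitely many $k$ such that $E_{n,r_n}(f)\le e^{-(\frac{\pi-\delta}{2}+\varepsilon)n}$ for all $2^k\le n<2^{k+1}$.
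\end{enumerate}
\end{theorem}

The next result shows that Theorems \ref{Theorem1} and \ref{Theorem2}(i) are sharp.

\begin{theorem}\label{Theorem3}
Let $0<\delta<\pi$. In each of the following cases there is a real-valued $f\in\cB_\delta$ of exact bandwidth $\delta$ with the stated property.
\begin{enumerate}
\item[(i)] If $k_1<k_2<\cdots$ are positive integers with $\sum_i1/k_i<\infty$, then $E_n^*(f)^{1/n}\to0$ as $n\to\infty$ in $\bigcup_i[2^{k_i},2^{k_i+1})$.
\item[(ii)] If $0\le\omega(n)=o(n)$, then $E_n^*(f)=O(e^{-\frac{\pi-\delta}2n-\omega(n)})$.
\item[(iii)] If $\omega\ge0$ is nondecreasing and $\sum_n\omega(n)/n^2<\infty$, then $E_{n,r_n}(f)=O(e^{-\frac{\pi-\delta}2n-\omega(n)})$.
\end{enumerate}
\end{theorem}

Some comments are in order. First, the block $[2^k,2^{k+1})$ contributes about $1/k$ to (\ref{thin}). Theorems \ref{Theorem1} and \ref{Theorem3}(i) therefore give a dichotomy for unions of such blocks. If $k$ runs through the squares, some function of exact bandwidth $\delta$ is recovered faster than exponentially. If $k$ runs through the primes, none is recovered with a better exponent than that in (\ref{rate}). Second, Theorem \ref{Theorem2}(ii) shows that the fast convergence really requires tuning the variance. Third, Theorem \ref{Theorem3}(ii) shows that $\varepsilon n$ in Theorem \ref{Theorem1} cannot be replaced by any prescribed $o(n)$. Finally, our lower bounds concern the uniform error on $(0,1)$, not the error at one point, and the exceptional sets depend on $f$.

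We start from the contour integral for the error used in \cite{Schmeisser,Tanaka}. The other tools are classical, namely the two-constants theorem \cite{Ransford} and the theory of the logarithmic integral \cite{Koosis}. The factor $\log n$ in (\ref{thin}) is the price of passing from a disc of radius about $n$ to an interval of fixed length.

The rest of the paper has two sections. Section 2 contains the proofs of the lower bounds. In Section 3 we construct the functions of Theorem \ref{Theorem3}.

\section{Proof of Theorems \ref{Theorem1} and \ref{Theorem2}}

Write $a:=\pi-\delta$, $R:=r^2$ and $I:=[-\frac14,\frac14]$. Denote by $\|g\|_I$ and $\|g\|_\rho$ the maxima of $|g|$ on $I$ and on the complex disc $|t|\le\rho$. Positive constants $c,C$ may depend on $f$ and $\delta$, but not on $n$, $R$ or $\varepsilon$ unless this is indicated. The meaning of ``$n$ large'' may depend on $\varepsilon$.

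From now on we translate the variable by $\frac12$. The nodes $j$ then run through $\bZ+\frac12$, the series uses those with $|j|<n$, and the error is measured on $(-\frac12,\frac12)$. Let $0\ne f\in\cB_\delta$. After multiplying by a constant, we assume $|f(z)|\le e^{\delta|\im z|}$. As for every nonzero bounded function of exponential type (\cite{Koosis}, Chapter III),
\begin{equation}\label{logint}
\int_\bR\frac{\log(1/|f(x)|)}{1+x^2}\,dx<\infty.
\end{equation}
Applying (\ref{rate}) to translates of $f$, we get for integers $l$ and $m\ge2$
\begin{equation}\label{local}
|f(x)|\le 2m\max_{|j-l|<m}|f(j)|+Ce^{-am/2},\quad |x-l|<\tfrac12.
\end{equation}

Put $h(z):=\pi f(z)/\cos\pi z$ and $k_R(u):=e^{-u^2/2R}/u$. The residue $c_j$ of $h$ at $j$ satisfies $|c_j|=|f(j)|$, and $|h(z)|\le Ce^{-a|\im z|}$ at distance at least $\frac14$ from the nodes. The error at $t$ equals $\frac{\cos\pi t}{\pi}F_{n,R}(t)$, where
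$$
F_{n,R}(t):=h(t)-\sum_{|j|<n}c_jk_R(t-j).
$$
In particular, $\|F_{n,R}\|_I\le5E_{n,r}(f)$. The residue theorem gives $F_{n,R}=A+T$, with the aliasing part $A=A_++A_-$ and the truncation part $T=T_++T_-$ defined by
$$
A_\pm(t):=\mp\frac1{2\pi i}\int_{\im z=\pm Y}h(z)k_R(z-t)\,dz\quad(Y>|\im t|),\qquad T_\pm(t):=\sum_{\pm j>n}c_jk_R(t-j).
$$
The functions $A_\pm$ are entire. Replacing $f(z)$ by $f(-z)$ and $t$ by $-t$ interchanges the two signs, so we usually treat only the plus sign.

Let $aR\ge2$, $\alpha\ge a$ and $|t|\le aR/2$. The substitution $z=t+i\alpha R+x$ yields
\begin{equation}\label{saddle}
A_+(t)=\frac{e^{-\alpha^2R/2+i\alpha t}}{\alpha\sqrt{2\pi R}}(\cK g)(t),\qquad
(\cK g)(t):=\frac1{\sqrt{2\pi R}}\int_\bR \frac{g(t+x)e^{-x^2/2R}}{1+x/(i\alpha R)}\,dx,
\end{equation}
where $g(z):=H(z+i\alpha R)$ and $H(z):=h(z)e^{-i\alpha z}$. Taking $\alpha=a$, we obtain
\begin{equation}\label{Aupper}
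|A_\pm(t)|\le Ce^{-a^2R/2+a|t|},\quad |t|\le aR/2,\ aR\ge2.
\end{equation}
Since $\sum|c_j|^2<\infty$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{Tupper}
|T_\pm(t)|\le Ce^{-n^2/2R},\quad -\tfrac12\le t\le\tfrac12,\ R>0.
\end{equation}

We also need $A$ in terms of $\hat f$. Let $Q(x):=\frac1{\sqrt{2\pi}}\int_x^\infty e^{-u^2/2}du$. If $h(z)$ is replaced by $e^{i\eta z}$, the integral defining $A_+(t)$ equals $Q(\eta r)e^{i\eta t}$. This is seen by translating to $t=0$ and differentiating in $\eta$. Expanding $1/\cos\pi z$ in a geometric series in each half-plane, we get
\begin{equation}\label{AFourier}
A(t)=\sqrt{2\pi}\int_a^{2\pi-a}\hat f(x-\pi)\sum_{l\in\bZ}\sigma_l\,Q(|x+2\pi l|r)\,e^{i(x+2\pi l)t}\,dx,
\end{equation}
where $\sigma_l=\sigma_{-1-l}=(-1)^l$ for $l\ge0$.

Three standard facts on holomorphic functions will be used repeatedly.
\begin{enumerate}
\item[(F1)] If $\|g\|_{2\rho}\le e^N\|g\|_\rho$, then $\|g\|_{\rho_2}\le(\rho_2/\rho_1)^{2N}\|g\|_{\rho_1}$ whenever $0<\rho_1\le\rho$ and $\rho_1\le\rho_2\le2\rho$.
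\item[(F2)] Let a domain $G$ contain a closed disc $D$ and a compact set $S$. There is $\theta>0$, unchanged by dilations and rotations of the configuration, such that $|g|\le1$ on $G$ implies $\max_S|g|\le(\max_D|g|)^\theta$.
\item[(F3)] If $1\le\rho\le P/2$ and $\|g\|_P\le1$, then $\|g\|_\rho\le\|g\|_I^{\theta}$ with $\theta=\log\frac{7P}{9\rho}\big/\log(7P)$.
\end{enumerate}
The first follows from the three circles theorem, and the others from the two-constants theorem. For (F3), note that the Green function $\log|4t+\sqrt{16t^2-1}|$ of the complement of $I$ lies between $\log(7|t|)$ and $\log(9|t|)$ when $|t|\ge1$.

Our first lemma limits the cancellation between the four parts of the error.

\begin{lemma}\label{sum}
For each $\kappa\ge1$ there is $K$ with the following property. Let $N\ge1$ and $0<b\le\kappa$. Let $F(t)=\sum_l e^{\alpha_lt+\gamma_lt^2}g_l(t)$, where the $\alpha_l$ lie on distinct coordinate half-axes, $b/\kappa\le|\alpha_l|\le\kappa b$, and $|\gamma_l|\le b^2/(KN)$. Suppose that $g_l$ is holomorphic for $|t|\le2\rho_l$, with
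$$
\|g_l\|_{2\rho_l}\le e^N\|g_l\|_{\rho_l},\qquad KN/b\le\rho_l\le P.
$$
Then $\|F\|_I\ge P^{-KN}\max_l\|g_l\|_{\rho_l}$.
\end{lemma}
\begin{proof}
Let $\rho:=K_0N/b$, where $K_0\ge2\kappa$ is chosen below, and require $K\ge4K_0^2$. Then $2\le\rho\le\rho_l$, and $|\gamma_lt^2|\le N$ for $|t|\le2\rho$. Let $M:=\max_l\|g_l\|_\rho$, attained for $l=1$, say. By (F1),
$$
M\ge P^{-2N}\max_l\|g_l\|_{\rho_l},\qquad \|g_l\|_{2\rho}\le e^{2N}M,\qquad \|F\|_{2\rho}\le4e^{(2\kappa K_0+3)N}M.
$$
Consider the disc with center $\frac\rho2\bar\alpha_1/|\alpha_1|$ and radius $\rho/(8\kappa^2)$. On it, $\re(\alpha_1t)\ge\frac{3K_0}{8\kappa}N$, while $\re(\alpha_lt)\le\frac{K_0}{8\kappa}N$ for $l\ne1$. By (F2), it contains a point where $|g_1|\ge e^{-C_\kappa N}M$. Hence
$$
\|F\|_\rho\ge M\Big(e^{(\frac{3K_0}{8\kappa}-C_\kappa-1)N}-3e^{(\frac{K_0}{8\kappa}+1)N}\Big)\ge M
$$
if $K_0=K_0(\kappa)$ is large. Now (F3), with the radii $\rho$ and $2\rho$, gives $\|F\|_I\ge\rho^{-C'_\kappa N}M$. It remains to take $K$ large.
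\end{proof}

We next verify the hypothesis of Lemma \ref{sum} for the aliasing terms.

\begin{lemma}\label{alias}
Let $f$ have exact bandwidth $\delta$. There is a nondecreasing function $\Lambda\ge1$ with $\int_1^\infty\Lambda(R)R^{-2}dR<\infty$ such that, for large $R$ and $\rho:=aR/16$,
$$
A_\pm(t)=e^{-\alpha_\pm^2R/2\pm i\alpha_\pm t}g_\pm(t),\qquad\|g_\pm\|_{2\rho}\le1,\qquad\|g_\pm\|_\rho\ge e^{-\Lambda(R)}.
$$
Here $\alpha_\pm=\alpha_\pm(R)\in[a,7]$, and $\min(\alpha_+,\alpha_-)\to a$ as $R\to\infty$.
\end{lemma}
\begin{proof}
Let $a_+:=\pi+\min\supp\hat f$ and $a_-:=\pi-\max\supp\hat f$, so that $\min(a_+,a_-)=a$. Let $z_l$ be the zeros of $f$ in the upper half-plane. For $y=\im z>0$, the Nevanlinna representation (\cite{Koosis}, Chapter III) reads
$$
V(z):=\pi y-\log|f(z)|=a_+y+\frac1\pi\int_\bR\frac{y\log(1/|f(u)|)}{|z-u|^2}\,du+\sum_l\log\Big|\frac{z-\bar z_l}{z-z_l}\Big|.
$$
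Let $\nu$ be the positive measure consisting of $\frac1\pi\log(1/|f(u)|)du$ on $\bR$ and masses $2\im z_l$ at the $z_l$. Then $\int(1+|\zeta|)^{-2}d\nu(\zeta)<\infty$. Define
$$
\alpha=\alpha_+:=a_++\int\frac{d\nu(\zeta)}{(10R+|\zeta|)^2},\qquad
\Lambda_+(R):=\sqrt R+\int\frac{R^2\,d\nu(\zeta)}{(R+|\zeta|)^2(1+|\zeta|)}.
$$
Then $\alpha\to a_+$, the function $\Lambda_+$ is nondecreasing, and $\int_1^\infty\Lambda_+(R)R^{-2}dR<\infty$. In particular, $\Lambda_+(R)=o(R)$.

Since $\log|\frac{z-\bar\zeta}{z-\zeta}|\ge\frac{2y\im\zeta}{|z-\bar\zeta|^2}$, we have $V(z)\ge\alpha y$ for $|z|\le10R$. Integrating the Poisson and Green kernels over a semicircle, as in Carleman's formula, gives
$$
\frac2\pi\int_0^\pi\big(V(Re^{i\vartheta})-\alpha R\sin\vartheta\big)\sin\vartheta\,d\vartheta
=R\int\Big[\frac1{\max(R,|\zeta|)^2}-\frac1{(10R+|\zeta|)^2}\Big]d\nu\le C\Lambda_+(R).
$$
For $y\ge1$, the modulus of $H(z)=h(z)e^{-i\alpha z}$ is comparable to $e^{\alpha y-V(z)}$. Thus $|H|\le C$ for $|z|\le10R$, $y\ge1$, and $|H(Re^{i\vartheta})|\ge e^{-C\Lambda_+(R)}$ for some $\vartheta\in[\frac\pi4,\frac{3\pi}4]$. Apply (F2) in the domain $|z|<10R$, $y>\min(a,1)R/4$, with the disc $|z-ia_+R|\le\rho/2$. For $g(z)=H(z+i\alpha R)$ and large $R$, we obtain
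$$
\|g\|_{8\rho}\le C,\qquad\|g\|_\rho\ge e^{-m/4},\qquad m:=\lceil C_1\Lambda_+(R)\rceil=o(R),
$$
with a suitable constant $C_1$. Also $|g|\le e^{o(R)}$ in the strip $|\im z|\le2\rho$, because $V\ge a_+y$.

It remains to pass from $g$ to $\cK g$ in (\ref{saddle}). Let $p$ be the Taylor polynomial of $g$ at $0$ of degree less than $m$. Then $\|g-p\|_{4\rho}\le C2^{-m}$. For $|t|\le2\rho$ and real $|x|\ge2\rho$, we have $|p(t+x)|\le Cme^{m|x|/\rho}$. These $x$ therefore contribute $O(e^{-cR})$ to $\cK g$ and to $\cK p$, and
\begin{equation}\label{Kgp}
\|\cK g\|_{2\rho}\le C,\qquad\|\cK g-\cK p\|_{2\rho}\le C2^{-m}.
\end{equation}
On polynomials, $\cK$ acts as $\chi(d/dt)$, where $\chi(s):=(\cK e^{s\,\cdot})(0)$. For $|s|\le m/\rho=o(1)$, a shift of the contour gives
$$
\chi(s)=\frac{e^{Rs^2/2}}{\sqrt{2\pi R}}\int_\bR\frac{e^{-x^2/2R}\,dx}{1+s/(i\alpha)+x/(i\alpha R)}=e^{Rs^2/2}(1+o(1)).
$$
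Hence $|1/\chi|\le e^{o(m)}$ on this disc, and the $l$-th Taylor coefficient of $1/\chi$ is at most $e^{o(m)}(\rho/m)^l$ in modulus. By Bernstein's inequality, $\|(\cK p)^{(l)}\|_\rho\le(m/\rho)^l\|\cK p\|_\rho$. Summing over $l<m$, we get $\|p\|_\rho\le e^{o(m)}\|\cK p\|_\rho$. With (\ref{Kgp}), this yields $\|\cK g\|_\rho\ge e^{-m/2}$ for large $R$. The lemma now follows from (\ref{saddle}), with $\Lambda:=C(\Lambda_++\Lambda_-)$.
\end{proof}

Until the end of the proof of Theorem \ref{Theorem1}, let $f$ have exact bandwidth $\delta$, fix a small $\varepsilon>0$, and put
$$
N:=\lfloor\varepsilon n/\log n\rfloor.
$$
Call $n$ {\it regular} if $\Lambda(2n/a)\le N$ and each of the intervals $(n,n+N)$ and $(-n-N,-n)$ contains a node $j$ with $|f(j)|\ge e^{-N}$.

\begin{lemma}\label{regular}
The integers $n\ge2$ that are not regular satisfy (\ref{thin}).
\end{lemma}
\begin{proof}
The integers with $\Lambda(2n/a)>N$ do so because $\sum\Lambda(2n/a)/n^2<\infty$. Suppose that $n$ is large and $|f(j)|<e^{-N}$ at all nodes in $(n,n+N)$. By (\ref{local}), $|f|\le e^{-cN}$ on the open unit interval centered at $n+\lfloor N/2\rfloor$. These intervals are disjoint for different $n$. So (\ref{logint}) shows that $\sum N/n^2$ converges over such $n$. The interval $(-n-N,-n)$ is treated in the same way.
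\end{proof}

We turn to the truncation terms. Let $\Gamma$ be the positively oriented boundary of the sector $|\arg z|<\pi/4$. On $\Gamma$ we have $|h(n+z)|\le Ce^{-a|z|/\sqrt2}$ and $|e^{-z^2/2R}|=1$. For $n/(2a)\le R\le\infty$, set
$$
\Phi_R(s):=\frac1{2\pi i}\int_\Gamma h(n+z)e^{-z^2/2R-sz}\,dz=\sum_{k=\frac12,\frac32,\dots}c_{n+k}e^{-k^2/2R-ks}.
$$
The two expressions agree for $s>0$. The integral is bounded for $\dist(s,[0,\infty))<a/2$, and the series for $\re s>\frac12$. Thus $\Phi_R$ is holomorphic, with $|\Phi_R|\le C$, on the union $G$ of these two domains.

Let $n$ be large and regular. On the segment $\re s=1$, $|\im s|\le\pi$, the terms of the series are orthogonal, and one of them has modulus at least $e^{-3N}$. So $|\Phi_R|\ge e^{-3N}$ somewhere on the segment. Applying (F2) to finitely many fixed discs, we get
\begin{equation}\label{Philower}
\max_{|s-b|\le a/5}|\Phi_R(s)|\ge e^{-CN},\quad 0\le b\le2a.
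\end{equation}

\begin{lemma}\label{moderate}
There is $K_1$ such that, for large regular $n$ and $n/(2a)\le R\le n^2/(K_1N)$,
$$
T_\pm(t)=e^{-(n\mp t)^2/2R}g_\pm(t),\qquad\|g_\pm\|_{n/5}\le e^{CN}\|g_\pm\|_{n/10},\qquad\|g_\pm\|_{n/10}\ge n^{-CN}.
$$
\end{lemma}
\begin{proof}
With $u:=n-t$, the identity $\frac1{u+k}=\int_0^\infty e^{-\sigma(u+k)}d\sigma$ gives
\begin{equation}\label{Laplace}
g_+(t)=-\int_0^\infty\Phi_R(u/R+\sigma)e^{-\sigma u}\,d\sigma.
\end{equation}
Let $b:=n/R\in[1/n,2a]$, $\varrho:=b/20$ and $M:=\max_{|s-b|\le\varrho}|\Phi_R(s)|$. By (\ref{Philower}), the bound $|\Phi_R|\le C$ and (F1),
$$
M\ge n^{-CN},\qquad|\Phi_R(s)|\le Me^{L|s-b|}\quad(s\in G),\qquad L:=C_2N/\varrho,
$$
for some constant $C_2\ge1$. If $K_1\ge400C_2$, then $L\le n/20$. Hence (\ref{Laplace}) gives $\|g_+\|_{n/5}\le Ce^{4C_2N}M/n$.

The function $|\Phi_R(s)|e^{-2L|s-b|}$ attains its maximum over $G$ at a point $s_0$ with $|s_0-b|\le2\varrho$. We have
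$$
|\Phi_R(s_0)|\ge e^{-2C_2N}M,\qquad|\Phi_R(s)|\le|\Phi_R(s_0)|e^{2L|s-s_0|}\quad(s\in G).
$$
Cauchy's estimate with radius $1/L$ gives $|\Phi_R'(s_0+\sigma)|\le e^2Le^{2L\sigma}|\Phi_R(s_0)|$ for $\sigma\ge0$. Take $u=Rs_0$, so that $|t|\le n/10$. Integrating (\ref{Laplace}) by parts, we find
$$
|ug_+(t)+\Phi_R(s_0)|\le\frac{e^2L}{0.9n-2L}|\Phi_R(s_0)|\le\frac12|\Phi_R(s_0)|.
$$
Thus $\|g_+\|_{n/10}\ge e^{-2C_2N}M/(3n)$, and the lemma follows.
\end{proof}

For larger $R$, the factors $e^{\pm nt/R}$ no longer separate $T_+$ from $T_-$. We separate them by their singularities instead.

\begin{lemma}\label{large}
Fix $K_1$. There is $C$, depending on $K_1$, such that if $\varepsilon$ is small enough, then $\|T\|_I\ge n^{-CN}$ for all large regular $n$ and all $R\ge n^2/(K_1N)$.
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be the part of $\Gamma$ with $|z|\le n/16$, and define
$$
J_+(t):=\frac1{2\pi i}\int_{\Gamma_0}h(n+z)k_R(t-n-z)\,dz,\qquad\mu_l:=\frac1{2\pi i}\int_{\Gamma_0}h(n+z)z^l\,dz.
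$$
For $t\in I$, the first integral taken over all of $\Gamma$ equals $T_+(t)$. Hence $\|T_+-J_+\|_I\le Ce^{-an/24}$. Moreover,
\begin{equation}\label{moments}
|\mu_l|\le C\min\{(2/a)^ll!,\,(n/16)^l\}.
\end{equation}
For $|s|\le a/5$, the sum $\sum_l\mu_l(-s)^l/l!$ differs from $\Phi_\infty(s)$ by $O(e^{-cn})$. By (\ref{Philower}) with $b=0$ and by (\ref{moments}), there is $l\le CN$ with $|\mu_l|\ge e^{-CN}l!$. Therefore
$$
B_+:=\max_l|\mu_l|n^{-l}\ge(N/n)^{C_3N}
$$
for some constant $C_3\ge1$. Use the first bound of (\ref{moments}) for $l\le an/50$, where $(16l/(an))^l$ decreases with $l$, and the second bound for larger $l$. Since $N/n\to0$, we get for large $n$
$$
\sum_{l\ge2C_3N}|\mu_l|(8/n)^l\le Cn(CN/n)^{2C_3N}+C2^{-an/50}\le B_+.
$$
Consequently $\Psi(w):=\sum_l\mu_lw^{-l-1}$ satisfies $|\Psi|\le e^{CN}B_+$ on $|w|=n/8$. By Cauchy's formula,
$$
J_+(t)=\frac1{2\pi i}\int_{|w|=n/8}\Psi(w)k_R(t-n-w)\,dw,\quad|t-n|>n/8.
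$$

Define $J_-$ and $B_-$ by symmetry. Let $J:=J_++J_-$ and suppose, say, that $B_+\ge B_-$. As $n^2/R\le K_1N$, we have $|J|\le e^{CN}B_+$ in the domain $|t|<2n$, $|t\pm n|>n/4$. Since $k_R(u)-1/u$ is entire, the Laurent expansion of $J$ on the circle $|t-n|=n/2$ has principal part $\Psi(t-n)$. Hence $|J|\ge B_+/n$ somewhere on this circle. By (F2), $\|J\|_{n/4}\ge e^{-CN}B_+$, and then (F3) gives $\|J\|_I\ge n^{-CN}$. Finally, $n^{-CN}\ge e^{-C\varepsilon n}$ dominates $\|T-J\|_I$ if $\varepsilon$ is small.
\end{proof}

\noindent{\bf Proof of Theorem \ref{Theorem1}:}
By Lemma \ref{regular}, it suffices to show that for all small $\varepsilon$ and all large regular $n$,
\begin{equation}\label{goal}
\|F_{n,R}\|_I\ge e^{-an/2-C\varepsilon n},\quad R>0.
\end{equation}
Recall that $n^{-CN}\ge e^{-C\varepsilon n}$. We use Lemma \ref{sum} with $\kappa=\max(7,2/a)$ and write $\alpha:=\min(\alpha_+,\alpha_-)$. Fix $R_0$ so large that, for $R\ge R_0$, Lemma \ref{alias} applies, $\alpha\le\sqrt2a$ and $K\Lambda(R)\le aR/16$. There are four cases.

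{\it Case 1: $R\le R_0$.} By (\ref{AFourier}), the Fourier transform of $A$ on $[a,2\pi-a]$ is $2\pi\hat f(x-\pi)Q(xr)$. So the entire function $A$ is not zero, and $\|A\|_I>0$. This norm is continuous in $R$, and it tends to $\|h\|_I>0$ as $R\to0$. It is therefore bounded below on $(0,R_0]$, while $T\to0$ uniformly by (\ref{Tupper}).

{\it Case 2: $R_0\le R\le n/(2a)$.} Lemmas \ref{alias} and \ref{sum}, with $b=1$, give
$$
\|A\|_I\ge e^{-\alpha^2R/2}R^{-C\Lambda(R)}\ge e^{-an/2}n^{-CN}.
$$
By (\ref{Tupper}), $\|T\|_I\le Ce^{-an}$.

{\it Case 3: $n/(2a)\le R\le2n/a$.} Apply Lemma \ref{sum} to all four terms $A_\pm,T_\pm$, with $b=1$ and with $CN$ in place of $N$. The linear coefficients are $\pm i\alpha_\pm$ and $\pm n/R$, and the quadratic ones are $0$ and $-1/(2R)$. The hypotheses hold by Lemmas \ref{alias} and \ref{moderate}, because $N=o(n)$. We obtain
$$
\|F_{n,R}\|_I\ge n^{-CN}\max\{e^{-\alpha^2R/2},e^{-n^2/2R}\}\ge n^{-CN}e^{-\alpha n/2},
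$$
and $\alpha\le a+\varepsilon$ for large $n$.

{\it Case 4: $R\ge2n/a$.} By (\ref{Aupper}), $\|A\|_I\le Ce^{-an}$. If $R\le n^2/(K_1N)$, apply Lemmas \ref{moderate} and \ref{sum} to $T_++T_-$, with $b=n/R$. The conditions on $\gamma_l$ and $\rho_l$ both say that $n^2/R$ exceeds a fixed multiple of $N$. They hold after $K_1$ is enlarged, independently of $\varepsilon$. Thus $\|T\|_I\ge n^{-CN}e^{-n^2/2R}\ge n^{-CN}e^{-an/4}$. If $R\ge n^2/(K_1N)$, then Lemma \ref{large} gives $\|T\|_I\ge n^{-CN}$.

In each case (\ref{goal}) follows. \hfill$\Box$

\vspace{2ex}

Theorem \ref{Theorem2} needs an argument that does not lose the factor $\log n$. We compare three consecutive errors and use the heat equation to eliminate all but four samples.

\begin{lemma}\label{three}
Let $f\in\cB_\delta$ be normalized as above, let $n$ be large, and let $n^{0.9}\le\Omega\le n$. If $E_{l,r_l}(f)\le e^{-an/2-\Omega}$ for $l=n-1,n,n+1$, then $|f(j)|\le e^{-\Omega/11}$ at the four nodes $j=\pm n\pm\frac12$.
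\end{lemma}
\begin{proof}
Write $F_l:=F_{l,r_l^2}$ and $R:=r_{n-1}^2$. The three variances are $R$, $R+1/a$ and $R+2/a$. By (\ref{Aupper}) and the series for $T_\pm$, we have $|F_l(t)|\le Ce^{-an/2+C|t|}$ for complex $|t|\le n/4$. Apply (F3) with $P=n^{0.8}$ and $\rho=n^{0.7}$, for which $\theta\to\frac18$. This gives
\begin{equation}\label{spread}
\|F_l\|_{n^{0.7}}\le e^{-an/2-\Omega/10},\quad l=n-1,n,n+1.
\end{equation}

Let $P_s$ denote convolution with the centered normal distribution of variance $s$, and put $v_R(u):=\frac u2R^{-3/2}e^{-u^2/2R}$. Then $\partial_Rk_R=R^{-1/2}v_R$ and $P_sv_R=v_{R+s}$. Define the commuting convolution operators
$$
L_0:=\int_0^{1/a}\frac{P_s\,ds}{\sqrt{1+s/R}},\qquad L_1:=\int_{1/a}^{2/a}\frac{P_s\,ds}{\sqrt{1+s/R}}.
$$
With $v(t):=R^{-1/2}\sum_{|j|<n}c_jv_R(t-j)$, we have
\begin{align*}
F_{n-1}-F_n&=L_0v+U_0,& U_0(t)&:=\sum_{j=\pm(n-1/2)}c_jk_R(t-j),\\
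F_n-F_{n+1}&=L_1v+U_1,& U_1(t)&:=\sum_{j=\pm(n+1/2)}c_jk_{R+2/a}(t-j).
\end{align*}
Let $\tilde L_0,\tilde L_1$ be obtained by restricting the convolution kernels to $|x|\le n^{0.6}$. The discarded mass is $O(e^{-cn^{1.2}})$, and $L_0v,L_1v$ are $O(n)$ on $\bR$. Since $L_0L_1v=L_1L_0v$, it follows from (\ref{spread}) that
\begin{equation}\label{Ysmall}
\|Y\|_I\le Ce^{-an/2-\Omega/10},\qquad Y:=\tilde L_0U_1-\tilde L_1U_0.
\end{equation}

Split $Y=Y_++Y_-$ according to the sign of $j$. Let $t=n\tau$ with complex $|\tau|\le\frac12$, and put $u:=n-t$, $\zeta:=a(1-\tau)$. For fixed real $s,d,x$,
$$
-ue^{u^2/2R}k_{R+s}(t+x-n-d)\to e^{s\zeta^2/2+(x-d)\zeta}\quad(n\to\infty),
$$
uniformly in $\tau$. For $|x|\le n^{0.6}$ the left side is $O(e^{C|x|})$. Let $\phi(\zeta):=\int_0^{1/a}e^{s\zeta^2/2}ds$. By dominated convergence,
$$
-ue^{u^2/2R}Y_+(t)=c_{n+1/2}\big(e^{\zeta^2/a-\zeta/2}\phi(\zeta)+o(1)\big)-c_{n-1/2}\big(e^{\zeta^2/(2a)+\zeta/2}\phi(\zeta)+o(1)\big).
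$$
The two limit functions are linearly independent. Hence, for $g_+(t):=e^{(n-t)^2/2R}Y_+(t)$, both $\|g_+\|_{n/4}$ and $\|g_+\|_{n/2}$ are comparable to $(|c_{n-1/2}|+|c_{n+1/2}|)/n$. The same holds for the minus sign. Lemma \ref{sum}, with $b=1$ and a constant in place of $N$, now gives
$$
\|Y\|_I\ge n^{-C}e^{-n^2/2R}\max_{j=\pm n\pm1/2}|c_j|.
$$
Since $n^2/2R=an/2+O(1)$, comparison with (\ref{Ysmall}) proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{Theorem2}:}
(i) Suppose that $\sum\omega(n)/n^2=\infty$. We may replace $\omega(n)$ by $\min(\omega(n),n)$. Indeed, if $\omega(n)\ge n$, then the tail of the new series from $n$ onward is at least $1$, so divergence is preserved. Apply Lemma \ref{three} with $\Omega=\omega(n-1)-C$ when this is at least $n^{0.9}$, and use $|f|\le1$ otherwise. We get
$$
|f(n+\tfrac12)|\le Ce^{n^{0.9}-\omega(n-1)/11}.
$$
By (\ref{local}) with $l=n$ and $m=\lfloor n/2\rfloor$, it follows that
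$$
\log|f(x)|\le Cn^{0.9}-c\,\omega(\lfloor n/3\rfloor),\quad|x-n|<\tfrac12,
$$
for large $n$. This contradicts (\ref{logint}).

(ii) If $k$ is large and has the stated property, then Lemma \ref{three} and (\ref{local}) give $\log|f|\le-c_\varepsilon2^k$ on the middle third of $[2^k,2^{k+1}]$. Each such $k$ contributes at least a fixed positive amount to (\ref{logint}), so there are only finitely many. \hfill$\Box$

\section{Extremal examples}

In this section we prove Theorem \ref{Theorem3}. We keep the translated variable of Section 2. Each function constructed below has its spectrum on one side of the origin. Its real part then has the same exact bandwidth and no larger error, so it suffices to find complex-valued examples.

For part (i), we use one small variance on each block. This makes the truncation part very small. We then choose $f$ so that the aliasing part has a zero of high order for each of these variances. The resulting linear conditions are compatible because, with a suitable weight, they are concentrated on disjoint frequency intervals. A similar localization is familiar from lacunary M\"untz systems \cite{Gurariy}.

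\vspace{2ex}

\noindent{\bf Proof of Theorem \ref{Theorem3}(i):}
Choose a nondecreasing sequence $1\le q_i\to\infty$ so slowly that $q_{i+1}\le\frac43q_i$ and $\sum q_i^2/k_i<\infty$. Put
$$
R_i:=\frac{2^{k_i}}{q_i},\qquad m_i:=\Big\lceil\frac{q_i2^{k_i}}{k_i}\Big\rceil,\qquad\Delta_i:=\frac{m_i}{R_i}.
$$
Then $R_{i+1}\ge\frac32R_i$ and $\sum\Delta_i<\infty$. Fix $K\ge1$ such that $2de^{5-ad/6}\le e^{-2}$ for $d\ge K$, and define
$$
x_i:=a+2K\sum_{l\ge i}(\Delta_l+\Delta_{l+1}),\quad I_i:=[x_i-\Delta_i,x_i+\Delta_i],\quad J_i:=[x_i-K\Delta_i,x_i+K\Delta_i].
$$
The intervals $J_i$ are separated by gaps of positive length and accumulate at $a$. We may discard finitely many indices. So we assume that all $J_i$ lie in $X:=(a,\pi-\delta/2]$, that $\sum e^{-m_i}\le\frac12$, and that all $m_i$ are large and all $\Delta_i$ small. Let $U:=\bigcup I_i$ and $Z:=X\setminus\bigcup J_i$.

Define a continuous weight $0<w\le1$ on $(a,\infty)$ by $w=1$ on $[x_1,\infty)$ and $(\log w)'(x)=\frac54R_ix$ on $(x_{i+1},x_i)$. The derivative of $\log w(x)-R_ix^2/2$ is at least $aR_i/6$ to the left of $x_i$ and at most $-aR_i/6$ to the right. On $I_i$ its modulus is at most $\pi R_i$. Recall that $Q(x)$ is comparable to $e^{-x^2/2}/x$ for $x\ge1$. Hence $v_i(x):=w(x)Q(x\sqrt{R_i})$ satisfies
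\begin{equation}\label{peak}
v_i(x)\le Ce^{\pi m_i-aR_i|x-x_i|/6}\min_{I_i}v_i,\quad x>a.
\end{equation}

For a polynomial $p_i$ of degree less than $m_i$, put
$$
W_i(x):=\sum_{l\in\bZ}\sigma_l\,p_i(x+2\pi l)\,Q(|x+2\pi l|\sqrt{R_i}),\qquad B_i:=\|v_ip_i\|_{L^2(I_i)}.
$$
Expansion in Legendre polynomials gives $\max_{I_i}|p_i|\le m_i\Delta_i^{-1/2}\|p_i\|_{L^2(I_i)}\le e^{m_i}\|p_i\|_{L^2(I_i)}$. Let $\eta$ be real, with $|\eta|>a$ and $d:=|\eta-x_i|/\Delta_i\ge1$. Chebyshev's inequality gives $|p_i(\eta)|\le(2d)^{m_i}\max_{I_i}|p_i|$. By (\ref{peak}),
\begin{equation}\label{decay}
v_i(|\eta|)|p_i(\eta)|\le B_i(2de^5)^{m_i}\exp\Big(-\frac{aR_i}6\big||\eta|-x_i\big|\Big).
\end{equation}
For $\eta\in X\setminus J_i$, the right side is at most $B_ie^{-2m_i}$ by the choice of $K$. For $\eta=x+2\pi l$ with $x\in X$ and $l\ne0$, we have $w(|\eta|)=1$, $|\eta|-x_i\ge\delta|l|$ and $d\le8|l|/\Delta_i$. As $\Delta_i$ is small, the right side of (\ref{decay}) is then at most $B_ie^{-3|l|m_i}$. Consequently,
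\begin{equation}\label{offdiag}
|wW_i-v_ip_i|\le e^{-m_i}B_i\ \mbox{ on }X,\qquad|wW_i|\le e^{-m_i}B_i\ \mbox{ on }X\setminus J_i.
\end{equation}

Let $W=\sum W_i$ be any finite sum of such functions, and let $B=B_l$ be the largest of the $B_i$. By (\ref{offdiag}),
$$
\|W\|_{L^2(U)}\ge\|wW\|_{L^2(I_l)}\ge B-B\sum_ie^{-m_i}\ge\frac B2,\qquad|wW|\le\frac B2\ \mbox{ on }Z.
$$
Thus $|\int_ZwW|\le\pi\|W\|_{L^2(U)}$. By the Hahn-Banach and Riesz theorems, there is $\psi\in L^2(U)$ with $\int_ZwW=\int_U\psi W$ for all these $W$. Define $f$ by
$$
\hat f(x-\pi):=w(x){\bf 1}_Z(x)-\psi(x){\bf 1}_U(x).
$$
Its spectrum lies in $[-\delta,-\delta/2]$. It contains $-\delta$, because $Z$ contains intervals arbitrarily close to $a$.

By (\ref{AFourier}), the aliasing part $A$ for $R=R_i$ has a zero of order at least $m_i$ at the origin. Since $m_i\le aR_i/2$, the Schwarz lemma on $|t|\le m_i$ and (\ref{Aupper}) give $\|A\|_{1/2}\le Ce^{am_i}(2m_i)^{-m_i}$. Note that $m_i\log m_i\ge cq_i2^{k_i}$. With (\ref{Tupper}), we conclude that
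$$
E_n^*(f)\le Ce^{am_i}(2m_i)^{-m_i}+Ce^{-n^2/2R_i}\le Ce^{-cq_in},\quad2^{k_i}\le n<2^{k_i+1}.
$$
As $q_i\to\infty$, part (i) follows. \hfill$\Box$

\vspace{2ex}

\noindent{\bf Proof of Theorem \ref{Theorem3}(ii) and (iii):}
Take disjoint closed intervals $D_l\subset(0,\delta)$ of positive length that accumulate at $\delta$. We choose a sequence of variances and nonzero functions $f_l\in\cB_\delta$ with $\supp\hat f_l\subseteq D_l$.

In case (ii), let $R=n^2/(an+2\omega(n))$ and take any such $f_l$. By (\ref{Tupper}), the truncation part is $O(e^{-an/2-\omega(n)})$.

In case (iii), let $R=r_n^2$. We use the classical construction of Paley and Wiener (\cite{Koosis}, Chapter IV): if $\varpi\ge0$ is nondecreasing and $\int_1^\infty\varpi(x)x^{-2}dx<\infty$, then there are nonzero entire functions of arbitrarily small exponential type that are bounded by $e^{-\varpi(|x|)}$ on $\bR$. Take $\varpi(x)=\omega(\lceil x\rceil)+\sqrt x$ for large $x$, and modulate to obtain $f_l$. The truncation part is at most $e^{-n^2/2R}\sum_{|j|>n}|f_l(j)|$, which is again $O(e^{-an/2-\omega(n)})$.

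In both cases $\omega(n)=o(n)$ and $R\sim n/a$. The bandwidth of $f_l$ is less than $\delta$, so (\ref{Aupper}) holds for $f_l$ with a larger value of $a$. Its aliasing part is therefore $O(e^{-an/2-\omega(n)})$ as well. Hence
$$
E_{n,\sqrt R}(f_l)\le C_le^{-an/2-\omega(n)},\quad n\ge2.
$$
The function $f:=\sum_l2^{-l}(C_l+\|f_l\|_{L^2(\bR)})^{-1}f_l$ has exact bandwidth $\delta$ and satisfies the required estimate. \hfill$\Box$

\end{document}
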